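# Limit-Cycle Dynamics of Self-Excited Discrete-Time Lur'e Systems at High Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the high-gain response of an asymptotically stable discrete-time plant in feedback with a saturation, where the plant has a zero at 1 and no other zero on the unit circle. For plants of any order and relative degree one, we show that, for every numerator and almost every denominator, finitely many exponentially stable limit cycles attract almost every initial state. This holds for all sufficiently large gains if the step response is not eventually positive, and for a set of gains of density one if it is. In the second case, the exceptional gains are unbounded for an open set of second-order plants. The result for all large gains extends to arbitrary relative degree if the plant has no positive real pole and no zero at the origin.

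## 1. Introduction

A system is self-excited if it sustains an oscillation without an oscillatory input [1]. A simple discrete-time model of this behavior is the Lur'e system

$$x_{k+1}=Ax_k+\alpha Bu_k,\qquad y_k=Cx_k,\qquad u_k=\operatorname{sat}(y_k),\tag{1}$$

where $G(\mathbf z)=C(\mathbf zI-A)^{-1}B$ is asymptotically stable and has a zero at 1. Paredes, Islam, Kouba, and Bernstein [2] proved that, if $A$ is nonsingular and the gain $\alpha$ is large, then almost every response of (1) is bounded and nonconvergent. This was extended to piecewise-$C^1$ nonlinearities in [3].

These results leave the nature of the oscillation open. A bounded, nonconvergent response can be periodic, quasiperiodic, or chaotic, whereas the identification method in [4] uses models of this kind to represent asymptotically periodic systems. Periodic solutions of relay and Lur'e loops are studied in [5–7], but the existence of a periodic solution does not determine what a typical trajectory does.

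We call (1) *almost globally periodic* if there are finitely many nonconstant, exponentially stable periodic orbits whose basins cover $\mathbb R^n$ up to a set of measure zero. Let $G=N/D$ have relative degree one and no zero on the unit circle other than 1. The main result, Theorem 5.1, gives the following dichotomy for every $N$ and almost every stable $D$.

*i*) If the step response of $G$ is not eventually positive, then (1) is almost globally periodic for all sufficiently large $\alpha$. Up to scale, the limit cycles do not depend on $\alpha$.

*ii*) If the step response is eventually positive, then (1) is almost globally periodic for a set of gains of density one. In addition to the cycles in *i*), there can be relaxation cycles whose periods are of order $\ln\alpha$.

Theorem 5.2 gives the conclusion of *i*) for arbitrary relative degree, provided that $G$ has no positive real pole and $N(0)\neq0$. Proposition 6.1 shows that exceptional gains in *ii*) do occur.

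The closest related theory concerns piecewise contractions. These are typically asymptotically periodic, both in a topological sense [8, 9] and for almost every parameter in suitable families [10–13]. We borrow two ideas from that work. An orbit that stays away from the discontinuities is trapped by a cycle. Also, a subexponential count of itineraries, combined with transversality in a parameter, bounds the set of exceptional parameters [11–13].

That theory does not cover (1), for two reasons. First, (1) expands by a factor of order $\alpha$ in the strip $|y|<1$. Second, the zero at 1 places the equilibria of both contracting branches on the hyperplane $y=0$ for every plant, so the strip cannot be avoided by perturbing the plant. Indeed, relaxation cycles pass through it. The key fact is that the expansion in the strip and the contraction during the ensuing slow decay cancel to leading order. What remains is a scalar return map whose logarithmic slope is less than $1/2$ in absolute value, whatever the order of the plant.

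The paper is arranged as follows. Section 2 specifies a full-measure class of plants. Section 3 describes the motion between visits to the strip, and Section 4 analyzes the return map. Section 5 proves the main results, and Section 6 gives an example.

**Nomenclature.** $\operatorname{sat}(y)\triangleq\max\{-1,\min\{1,y\}\}$, and $\mathbf z$ is the transform variable. We take $\alpha>0$, since negative gains are covered by replacing $N$ with $-N$. The letters $c$ and $K$ denote positive constants that may change from line to line. These constants, the bounds in $O(\cdot)$, and the convergence in $o(1)$ as $\alpha\to\infty$ are uniform over trajectories and time indices. Constants do not depend on $\alpha$ unless this is indicated.

## 2. Transfer Function Analysis of the Relay Feedback System

Fix a real polynomial $N(\mathbf z)=\sum_{i=0}^mN_i\mathbf z^i$ of degree $m\ge1$ whose only root on the unit circle is 1. Let $D$ be real and monic of degree $n>m$, with all of its roots in the open unit disk. "Almost every $D$" refers to Lebesgue measure on the coefficients. Let $d\triangleq n-m$, and write $G=N/D=\sum_{j\ge1}g_j\mathbf z^{-j}$. Note that $\sum_jg_j=0$. The roots of $D$ of largest modulus $\rho$ are called *dominant*.

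A *past* is a sequence $u=(u_k)_{k<0}$ of signs $\pm1$. Define

$$\eta_k(u)\triangleq\sum_{j\ge1}g_ju_{k-j}.$$

The past is *admissible* if $u_k\eta_k(u)\ge0$ for all $k<0$, that is, if it solves the loop with the saturation replaced by a relay. It is *switching* if $(u_k)_{k\le-d}$ is not constant.

**Definition 2.1.** $G$ is *regular* if the following conditions hold:

(R1) $N$ and $D$ are coprime, the poles are simple and nonzero, and the dominant poles consist of one real pole or one conjugate pair.

(R2) There exists $c>0$ such that $|g_j|\ge cj^{-2}\rho^j$ for all $j\ge d$.

(R3) For every admissible switching past $u$, every dominant pole $\lambda$, and $\sigma=\pm1$,

$$\eta_0(u)\ne0,\qquad \sum_{j\ge1}(1-\sigma u_{-j})\lambda^j\ne0.$$

**Proposition 2.2.** *For almost every $D$, the plant $G=N/D$ is regular.*

**Proof.** Condition (R1) clearly holds almost everywhere.

For $j\ge d$, $g_j$ is a polynomial in the coefficients of $D$. It is not the zero polynomial, since for $D=\mathbf z^{n-1}(\mathbf z-a)$ it has degree $j-d$ in $a$. Hence, for almost every $D$, none of these $g_j$ vanishes. This gives (R2) when the dominant pole is real.

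If the dominant poles are $\rho e^{\pm\jmath\theta}$ with residues $|r|e^{\pm\jmath\psi}$, then, for some $\mu<\rho$,

$$g_j=2|r|\rho^{j-1}\cos((j-1)\theta+\psi)+O(\mu^j).$$

Use the poles as local coordinates, and vary only $\theta$ over a small compact interval. Since $\psi$ is smooth in $\theta$, the set on which the cosine has modulus less than $j^{-2}$ has measure $O(j^{-2})$. The Borel–Cantelli lemma and Fubini's theorem give (R2).

To prove (R3), write $1/D=\sum_{j\ge0}h_j\mathbf z^{-n-j}$. As above, we may assume that $D(0)\neq0$ and that no $h_j$ vanishes. Scale the poles by setting $D_s(\mathbf z)\triangleq s^nD(\mathbf z/s)$ for $0<s<1/\rho$. For the plant $N/D_s$, the two expressions in (R3) are

$$F_1(s,u)=\sum_{j\ge0}h_js^j\sum_{i=0}^mN_iu_{i-n-j},\qquad F_2(s,u)=\sum_{j\ge1}(1-\sigma u_{-j})\lambda^js^j.$$

Both are holomorphic in $|s|<1/\rho$.

If $u$ is switching, then neither function is identically zero. This is clear for $F_2$. If $F_1(\cdot,u)\equiv0$, then $(u_k)_{k\le-d}$ satisfies the linear recursion with characteristic polynomial $N$. Each term is then determined by the preceding $m$ terms, and some block of $m$ signs occurs arbitrarily far in the past. The sequence is therefore periodic. Since 1 is the only root of unity at which $N$ vanishes, the sequence is constant.

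Let $X_s$ be the set of admissible pasts of $N/D_s$. We verify hypothesis *b*) of Lemma A.2. Discard the countably many $s$ for which $F_1(s,u)=0$ for some nonconstant periodic $u$. For any other $s$, let $(A,B,C)$ be a stable realization of $N/D_s$. Consider a nonconstant stationary ergodic sign process whose past lies in $X_s$, and define $z_k\triangleq\sum_{j\ge1}A^{j-1}Bu_{k-j}$.

Suppose that $Cz_0=0$ with positive probability. Choose an affine subspace $E\subset\ker C$ of least dimension such that $\Pr(z_0\in E)>0$. By recurrence, and because both signs occur infinitely often, there is a nonconstant finite word $w$ such that

$$\Pr\big(z_0\in E\cap f_w^{-1}(E)\big)>0,$$

where $f_w$ is the affine state transition produced by the input $w$. Minimality of $E$ gives $f_w(E)\subset E$. The iterates of $f_w$ converge to its fixed point, which therefore lies in $E$. The periodic past that repeats $w$ thus has $F_1=0$, which was excluded. Hence, almost surely, $Cz_0\neq0$, and $u_0=\operatorname{sign}Cz_0$ is determined by the past.

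Now fix $J>d$ and a compact interval in $(0,1/\rho)$. The pasts that are nonconstant on $\{-J,\dots,-d\}$ form a compact set, on which Lemmas A.1 and A.2 apply to $F_1$ and $F_2$. Taking a countable union shows that (R3) fails only for a null set of $s$.

Finally, the set of $D$ with $D(0)\ne0$ that violate (R3) is $\sigma$-compact, and thus measurable. The curves $s\mapsto D_s$ through the hypersurface $|D(0)|=1$ are coordinate lines of smooth coordinates on the set $D(0)\ne0$. Fubini's theorem completes the proof. $\square$

## 3. State Space Analysis of the Saturated Motion

In Sections 3–5, $G$ is regular and $(A,B,C)$ is a minimal realization. Let $\lambda_1,\dots,\lambda_n$ be the poles, with $\lambda_1$ dominant, and let $r_i\ne0$ be their residues. Choose $\mu\in(0,\rho)$ that bounds the moduli of the nondominant poles.

Let $\pi_i$ be the row vectors satisfying $\pi_iA=\lambda_i\pi_i$ and $\pi_iB=1$, so that $C=\sum_ir_i\pi_i$. We use the norm $\|v\|\triangleq\max_i|\pi_iv|$, for which $\|A\|\le\rho$ and $\|B\|=1$.

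Define $z_k\triangleq x_k/\alpha$ and $\bar z\triangleq(I-A)^{-1}B$. Since $C\bar z=G(1)=0$, it follows that, for $\sigma=\pm1$,

$$\bar z-\sigma z_{k+1}=A(\bar z-\sigma z_k)+(1-\sigma u_k)B,\qquad \sigma y_k=-\alpha C(\bar z-\sigma z_k).\tag{2}$$

Let $\mathcal K$ be the ball $\|z\|\le2/(1-\rho)$ if $\lambda_1\notin(0,1)$. If $\lambda_1\in(0,1)$, define the cone $\mathcal V\triangleq\{v:\|v\|\le2\pi_1v\}$, and let $\mathcal K$ consist of those $z$ in this ball for which both $\bar z-z$ and $\bar z+z$ lie in $\mathcal V$.

**Lemma 3.1.** *No trajectory of (1) satisfies $u_k\to1$ or $u_k\to-1$. Furthermore, $z_k$ eventually enters $\mathcal K$, and $z_k\in\mathcal K$ implies $z_{k+1}\in\mathcal K$.*

**Proof.** If $u_k\to\sigma$, then (2) gives $y_k\to0$, which is a contradiction. The ball is invariant and absorbing because $\|z_{k+1}\|\le\rho\|z_k\|+1$.

Let $\lambda_1\in(0,1)$. The convex cone $\mathcal V$ contains $B$ and is invariant under $A$, so (2) shows that $\mathcal K$ is invariant. With $c_0\triangleq\|\bar z-\sigma z_0\|$ and $S_k\triangleq\sum_{i=0}^{k-1}(1-\sigma u_i)\rho^{-i-1}$,

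$$\|\bar z-\sigma z_k\|\le\rho^k(S_k+c_0),\qquad \pi_1(\bar z-\sigma z_k)\ge\rho^k(S_k-c_0).$$

Since $u_k\not\to\sigma$, we have $S_k\to\infty$. Hence $\bar z-\sigma z_k\in\mathcal V$ for all large $k$. $\square$

Step $k$ is *linear* if $|y_k|<1$ and *saturated* otherwise. A *stretch* is a block of consecutive saturated steps with $z_k\in\mathcal K$. A *run* is a stretch on which $u_k$ is constant.

A *relay cycle* is a nonconstant periodic sign sequence $u$ such that $u_k\eta_k(u)\ge0$ for all $k$. By (R3), these inequalities are strict. For large $\alpha$, a relay cycle therefore gives an exponentially stable periodic orbit of (1) with output $y_k=\alpha\eta_k(u)$. We call this orbit a *saturated cycle*.

**Lemma 3.2.** *For each $J$ there exists $L_J$ with the following property for all large $\alpha$. If a trajectory has a stretch of $L_J$ steps containing no run of $J$ steps, then it remains saturated and converges to a saturated cycle of period at most $L_J$.*

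**Proof.** There exist $L'$ and $\delta>0$ such that $|Cz_k|\ge\delta$ whenever step $k$ is immediately preceded by a stretch of $L'$ steps with no run of $J$ steps. Otherwise, a limit of such stretches would give an admissible switching past with $\eta_0=0$, contrary to (R3).

Let $\varepsilon\triangleq\delta/(2\|C\|)$. Choose $M$ such that any $M$ points of $\mathcal K$ include two at distance at most $(1-\rho)\varepsilon/2$, and set $L_J\triangleq L'+M$. The last $M$ steps of the stretch contain such a pair $z_i,z_j$ with $i<j$.

Let $\alpha>2/\delta$. Every point within $\varepsilon$ of $z_i$ generates the same signs as $z_i$ for $j-i$ steps, with $|Cz|\ge\delta/2$ throughout. It then lies within $\rho\varepsilon+(1-\rho)\varepsilon/2<\varepsilon$ of $z_i$. This ball is thus mapped into itself by a contraction. The fixed point generates a periodic sign sequence, which is nonconstant by Lemma 3.1. $\square$

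We say that $G$ is of *relaxation type* if its step response is eventually positive. The step response at time $k$ equals $-\sum_{j>k}g_j$. Hence $G$ is of relaxation type if and only if $\lambda_1\in(0,1)$ and $r_1<0$.

A *gap of length $\ell$* is a pair of successive linear steps $k$ and $k+\ell$ with $z_k\in\mathcal K$. Its *word* is $(u_{k+1},\dots,u_{k+\ell-1})$.

**Lemma 3.3.** *Let $d=1$. There are finitely many relay cycles. Furthermore, there exist $L$, $c>0$, and $\kappa>0$ such that, for all large $\alpha$, the following statements hold:*

*i) Every trajectory with finitely many linear steps converges to a saturated cycle.*

*ii) In each gap, $u_{k+j}$ is constant for $L\le j\le\ell-L$. If $G$ is of relaxation type, then it is constant for $L\le j\le\ell-1$.*

*iii) Each gap satisfies $\alpha\rho^\ell\ge c$. If $G$ is not of relaxation type, then $\alpha\rho^\ell\ge c\alpha^\kappa$.*

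**Proof.** First let $\lambda_1\in(0,1)$. If step $k$ follows a run of $j$ steps with sign $\sigma$, then (2) gives, for some $v\in\mathcal V$,

$$\sigma y_k=-\alpha CA^jv=-\alpha\big(r_1\lambda_1^j+O(\mu^j)\big)\pi_1v.$$

Thus $r_1\sigma y_k\le0$ once $j$ exceeds a fixed bound. If $r_1>0$, runs therefore have bounded length. If $r_1<0$, a sufficiently long run cannot be followed by a saturated step of the opposite sign.

Next let $\lambda_1\notin(0,1)$. We claim that, for some $J$, no stretch contains a sign reversal that is both preceded by $J$ steps of the stretch and followed by a run of $J$ steps. Otherwise, a limit gives a two-sided sign sequence with $u_k\eta_k(u)\ge0$ for all $k$, with $u_{-2}=-\sigma$, and with $u_k=\sigma$ for $k\ge-1$. The vector $v\triangleq\sum_{j\ge1}(1-\sigma u_{-j})A^{j-1}B$ then satisfies

$$-CA^kv=\sigma\eta_k(u)\ge0\qquad(k\ge0).$$

However, $\pi_1v\ne0$ by (R3). Since $\lambda_1$ is negative or nonreal, the dominant term forces $CA^kv$ to take both signs. This proves the claim.

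Hence there exists $J$ with the following properties. In the relaxation case, every run of $J$ steps continues to the end of its stretch. In the other cases, no run of $J$ steps occurs after the maximal run containing the $J$th step of the stretch.

Unless Lemma 3.2 applies, every $L_J$ consecutive steps of a stretch contain a run of $J$ steps. This proves *ii*) with $L\triangleq J+L_J+1$. It also shows that an infinite stretch either falls under Lemma 3.2 or is eventually constant. Lemma 3.1 excludes the latter, which proves *i*). Applied to the saturated cycles themselves, this argument shows that every relay cycle has period at most $L_J$. There are thus finitely many relay cycles.

It suffices to prove *iii*) for $\ell$ larger than a fixed bound. By *ii*) and (2), there is a vector $v$ with $\|v\|\le K$ such that

$$1\le-\alpha CA^jv\qquad(0\le j\le\ell-2L).\tag{3}$$

Hence $\alpha\rho^\ell\ge c$. If $\lambda_1\in(0,1)$ and $r_1>0$, then $\ell$ is bounded, and nothing more is needed.

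If $\lambda_1\notin(0,1)$, then 0 lies in the convex hull of the powers of $\lambda_1$. Thus some polynomial $Q$ with nonnegative coefficients satisfies $Q(1)=1$ and $Q(\lambda_1)=0$. Averaging (3) with these coefficients gives

$$1\le-\alpha CQ(A)A^{\ell-2L-\deg Q}v\le K\alpha\mu^\ell.$$

This proves *iii*) with $\kappa\triangleq1-\ln\rho/\ln\mu$. $\square$

The next result shows that frequent returns to the linear region occur only on a null set.

**Lemma 3.4.** *Let $d=1$, and fix an integer $P\ge1$ and $\kappa>0$. Consider the trajectories that have infinitely many gaps and that have, among every $P$ consecutive gaps, one with $\alpha\rho^\ell\ge\alpha^\kappa$. For all large $\alpha$, their initial states form a set of measure zero.*

**Proof.** By Lemma 3.3, $\ell=O(\ln\alpha)$, and only $O(\ln\alpha)$ different words occur. For a given word, the map $x_k\mapsto x_{k+\ell}$ is affine with linear part

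$$\Phi_\ell\triangleq A^\ell+\alpha A^{\ell-1}BC.\tag{4}$$

Suppose that $\|v\|\le\alpha^{1/2}|Cv|$. Then $|CA^\ell v|\le K\alpha^{1/2}\rho^\ell|Cv|$, whereas (R2) gives $|g_\ell|\ge c\rho^\ell(\ln\alpha)^{-2}$. Hence, for large $\alpha$,

$$|C\Phi_\ell v|\ge\frac{c\,\alpha\rho^\ell}{(\ln\alpha)^2}|Cv|,\qquad \|\Phi_\ell v\|\le K\alpha\rho^\ell|Cv|\le\alpha^{1/2}|C\Phi_\ell v|.$$

These estimates can therefore be iterated. We start from $v=B$, which is allowed because $CB=g_1\ne0$.

Consider initial states in $\alpha\mathcal K$ for which step 0 is linear, and prescribe the first $pP$ words. The output at the end of the last gap is an affine function of $x_0$. Its derivative in the direction $B$ has modulus at least $|g_1|[c\alpha^\kappa(\ln\alpha)^{-2P}]^p$, and its value lies in $(-1,1)$. Thus $x_0$ is confined to a thin slab. Summing over the words bounds the measure of the states in question by

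$$K_\alpha\big[K(\ln\alpha)^{3P}\alpha^{-\kappa}\big]^p,$$

where $K_\alpha$ is independent of $p$. For large $\alpha$, this tends to 0 as $p\to\infty$.

Every trajectory in the statement eventually reaches this null set. The matrices $A$ and $A+\alpha BC$ have determinants $\pm D(0)$ and $\pm(D(0)-\alpha N(0))$, which are nonzero for large $\alpha$. As in [2, 3], preimages of null sets under (1) are therefore null. $\square$

## 4. Analysis of the Relaxation Return Map

In this section, $d=1$ and $G$ is of relaxation type. Write $\lambda\triangleq\lambda_1$ and $r\triangleq-r_1>0$. Since no $g_j$ vanishes, $c\lambda^j\le|g_j|\le K\lambda^j$ for all $j\ge1$.

During a long positive run, the output decays until it takes a value $t<1$. We first describe the subsequent motion in the limit $\alpha\to\infty$.

Let $\mathcal W$ be the finite set of sign sequences $w=(w_j)_{j\ge1}$ that are constant for $j\ge L$ and are not identically 1. Let $\sigma_w$ be the final value of $w$. For the input

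$$u_j=1\quad(j<0),\qquad u_0=t,\qquad u_j=w_j\quad(j\ge1),$$

let $\eta_j(t,w)$ denote the output of $G$. For $j\ge1$, it is affine in $t$ with slope $g_j$. Define

$$\Gamma_w(t)\triangleq\sum_{j\in\mathbb Z}(1-\sigma_wu_j)\lambda^{-j}.$$

Since $\sum_jg_j=0$, it follows that, for $j\ge L$ and $|t|\le1$,

$$\sigma_w\eta_j(t,w)=-\sum_{i<j}g_{j-i}(1-\sigma_wu_i)=r\lambda^{j-1}\Gamma_w(t)+O(\mu^j).\tag{5}$$

The following estimate holds for every word because no term of $\Gamma_w$ is negative.

**Lemma 4.1.** *Let $w\in\mathcal W$. Then $\Gamma_w$ is affine with slope $\pm1$ and is positive on $[0,1]$. Furthermore, for $t\in[0,1]$,*

$$\frac{t}{\Gamma_w(t)}\le q\triangleq\frac{\max\{\lambda,1-\lambda\}}2<\frac12.$$

**Proof.** Only the term $j=0$ depends on $t$. If $\sigma_w=1$, then $w_j=-1$ for some $j\ge1$, and thus $\Gamma_w(t)\ge2/\lambda$. If $\sigma_w=-1$, then the terms $j\le0$ give

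$$\Gamma_w(t)\ge\frac{2\lambda}{1-\lambda}+1+t\ge\frac{2t}{1-\lambda}.\qquad\square$$

For $w\in\mathcal W$, define the closed, possibly empty, interval

$$I_w\triangleq\{t\in[\lambda,1]: w_j\eta_j(t,w)\ge0\text{ for all }j\ge1\}.$$

Let $T$ be the finite set consisting of $\lambda$, 1, and the endpoints of these intervals. A point $t\notin T$ lies in at most one $I_w$. Indeed, if $t\in I_w\cap I_{w'}$ and $j$ is the first index at which $w$ and $w'$ differ, then $\eta_j(t,w)=0$. Since $g_j\ne0$, $t$ is an endpoint of $I_w$.

Write $\alpha=a\lambda^{-\nu}$, where $\nu$ is an integer and $a\in[\lambda,1]$ is the *phase* of the gain. For a given phase, a *transition* $t\to t'$ with *label* $(w,i)\in\mathcal W\times\mathbb Z$ is defined by

$$t\in I_w,\qquad t'=ar\lambda^i\Gamma_w(t)\in[\lambda,1].\tag{6}$$

Only finitely many labels can occur. Let $Z$ be the set of phases for which there exists an infinite chain $\cdots\to t_{-2}\to t_{-1}\to t_0$ with $t_0\in T$.

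**Lemma 4.2.** *$Z$ is compact and has Hausdorff dimension zero.*

**Proof.** Compactness follows by a diagonal argument, since the conditions (6) are closed.

Let $\theta\triangleq\ln a$. For each label, define $\varphi_{w,i}(s)\triangleq\ln(r\lambda^i\Gamma_w(e^s))$ on $[\ln\lambda,0]$, and extend it continuously to $\mathbb R$ by constants. By Lemma 4.1, it has Lipschitz constant $q$. Hence, for each label sequence $\omega=(\omega_k)_{k<0}$, the recursion

$$s_{k+1}=\theta+\varphi_{\omega_k}(s_k)$$

has a unique bounded solution $(s_k)_{k\le0}$. Define $S(\theta,\omega)\triangleq s_0$. This function is continuous, and it changes by $O(q^k)$ if $\omega$ is altered outside its last $k$ labels.

If $\theta$ increases by $h>0$, then each $s_k$ changes by at most $h/(1-q)$. Thus $S$ increases by at least

$$h-\frac{qh}{1-q}=\frac{1-2q}{1-q}\,h>0.\tag{7}$$

Let $X_\theta$ be the set of $\omega$ for which $t_k=e^{s_k}$ is a chain with labels $\omega$. For each $t_*\in T$, hypotheses *a*) and *c*) of Lemma A.2 hold with $F=S-\ln t_*$.

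To verify *b*), discard all $\theta$ such that $e^{S(\theta,\omega)}\in T$ for some periodic $\omega$. By (7), these form a countable set. For any other $\theta$, consider a stationary ergodic label process with past in $X_\theta$. If $t_0\in T$ with positive probability, then by recurrence some finite chain leads from a point of $T$ back to itself. Repeating that chain contradicts the choice of $\theta$.

Hence $t_0,t_1\notin T$ almost surely. Then $t_0$ determines $w$, and $i$ is the unique integer for which $ar\lambda^i\Gamma_w(t_0)\in(\lambda,1)$. The past thus determines the next label, and Lemma A.2 applies. $\square$

We now return to finite gains. A gap is *long* if $\alpha\lambda^\ell\le\alpha^{1/2}$.

**Lemma 4.3.** *Let $\Theta\subset[\lambda,1]\setminus Z$ be compact. There exists $P$ such that, for all large $\alpha$ with phase in $\Theta$, every trajectory with $P$ consecutive long gaps converges to an exponentially stable periodic orbit. This orbit has between 1 and $P$ gaps per period, each of length $\ln\alpha/\ln(1/\lambda)+O(1)$. The number of such orbits is bounded independently of $\alpha$.*

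**Proof.** *Step 1: The end of a long gap.* Let step $k$ end a long gap of length $\ell$, and let $\sigma$ be the sign of its final run. Define

$$\xi\triangleq\sigma x_k-\alpha\bar z,\qquad t\triangleq\sigma y_k=C\xi.$$

We call $t$ the *end value* of the gap. Let $\zeta$ be the eigenvector satisfying $A\zeta=\lambda\zeta$ and $C\zeta=1$. By Lemma 3.3 *ii*) and (2), there exists $v\in\mathcal V$ such that $\bar z-\sigma z_{k-j}=A^{\ell-L-j}v$ for $0\le j\le\ell-L$. Since $\ell\to\infty$ as $\alpha\to\infty$,

$$\xi=t(\zeta+o(1)),\qquad \sigma y_{k-j}=t\lambda^{-j}(1+o(1))\quad(0\le j\le\ell/2).\tag{8}$$

Since $\sigma y_{k-1}\ge1$, it follows that $\lambda-o(1)\le t<1$.

*Step 2: Two successive long gaps.* Suppose that the next gap is also long. From now on, $\ell$ denotes its length and $t'$ its end value. Let $w_j\triangleq\sigma u_{k+j}$ for $1\le j<\ell$, and continue $w$ as a constant. Then

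$$\sigma y_{k+j}=\alpha\eta_j(t,w)+CA^j\xi\qquad(1\le j\le\ell).\tag{9}$$

Fix $j_0$ with $g_{j_0}>0$, which exists because $\sum_jg_j=0$. If $w$ were identically 1, then (8) and (9) would give

$$\sigma y_{k+j_0}=-\alpha(1-t)g_{j_0}+\lambda^{j_0}t+o(1)<1,$$

which contradicts $w_{j_0}=1$. Hence $w\in\mathcal W$.

Taking $j=\ell$ in (9) and using (5) gives $t'=\alpha\lambda^{\ell-1}(r\Gamma_w(t)+o(1))+o(1)$. Therefore,

$$c\le\alpha\lambda^\ell\le K,\qquad t'=\alpha r\lambda^{\ell-1}\Gamma_w(t)+o(1).\tag{10}$$

Moreover, (9) gives $w_j\eta_j(t,w)\ge-K/\alpha$ for $1\le j<\ell$. Consequently, every sequence of such pairs of gaps with $\alpha\to\infty$ has a subsequence on which the label $(w,\ell-1-\nu)$ is constant and $(a,t,t')$ converges to a solution of (6).

It follows that there exist $P_0$ and $\delta>0$ such that, for all large $\alpha$ with phase in $\Theta$, the last of any $P_0$ consecutive long gaps has an end value at distance more than $\delta$ from $T$. Otherwise, a diagonal argument would give an infinite chain ending in $T$ with phase in $\Theta$.

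*Step 3: Perturbations.* Consider the gap from $k$ to $k+\ell$ in Step 2, and assume that $t$ and $t'$ are both more than $\delta$ from $T$. By Step 2, the distance from $t$ to $I_w$ is $o(1)$. Hence, for large $\alpha$,

$$[t-\delta,t+\delta]\subset I_w,\qquad t,t'\in[\lambda+\delta,1-\delta].$$

The affine function $w_j\eta_j(\cdot,w)$ is nonnegative on $I_w$ and has slope $\pm g_j$. Its value at $t$ is therefore at least $\delta|g_j|$. By (9),

$$|y_{k+j}|\ge c\alpha\lambda^j\qquad(1\le j\le\ell).\tag{11}$$

Furthermore, $|y_{k+j}|\ge1+\delta/2$ for $1\le j<\ell$. For $j\le\ell/2$ this follows from (10) and (11). For $j\ge\ell/2$ it follows from (8) applied at step $k+\ell$.

Perturb $x_k$ by $\Delta$. Then $y_k$ changes by $O(\|\Delta\|)$. As long as step $k$ remains linear and the intervening inputs are unchanged, $y_{k+j}$ changes by

$$C\Phi_j\Delta=O(\alpha\lambda^j\|\Delta\|)=O(|y_{k+j}|\,\|\Delta\|).$$

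Hence there exists $\delta_1>0$, independent of $\alpha$, such that every $\Delta$ with $\|\Delta\|\le\delta_1$ preserves the gap and its word. The perturbation at the end of the gap is $\Phi_\ell\Delta$, and (4) and (10) give

$$\Phi_\ell=-\frac{t'}{\Gamma_w(t)}\,\zeta C+o(1).$$

Now consider $p\ge1$ consecutive gaps of this kind, with values $t_0,\dots,t_p$ and words $w^0,\dots,w^{p-1}$. Since $(\zeta C)^2=\zeta C$, the product of their matrices is, for fixed $p$,

$$(-1)^p\,\frac{t_p}{t_0}\prod_{i=0}^{p-1}\frac{t_i}{\Gamma_{w^i}(t_i)}\;\zeta C+o(1).$$

By Lemma 4.1, for large $\alpha$ its norm is at most $K_12^{-p}$, where $K_1\triangleq1+\|\zeta C\|/\lambda$.

*Step 4: Trapping.* Choose $p_0$ such that $K_12^{-p_0}\le1/2$, and let $\varepsilon\triangleq\delta_1/K_1$. By (8), the states that end long gaps lie within a fixed distance of $\pm\alpha\bar z$. Hence there exists $P_1$, independent of $\alpha$, such that any $P_1$ of these states include two at distance at most $\varepsilon/4$. Set $P\triangleq P_0+p_0P_1$, and take $\alpha$ so large that Step 3 applies for all $p\le P$.

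Given $P$ consecutive long gaps, consider the end states of the gaps numbered $P_0+ip_0$, where $1\le i\le P_1$. Two of them, $x$ and a later state $x'$, satisfy $\|x-x'\|\le\varepsilon/4$. They are separated by $p$ gaps, where $p_0\le p\le P$.

By Step 3, all states within $\varepsilon$ of $x$ follow the same $p$ words. The resulting affine map has Lipschitz constant at most $1/2$ and sends this ball into the ball of radius $3\varepsilon/4$ about $x$. Its fixed point lies on an exponentially stable periodic orbit that attracts the whole ball. The gap lengths are given by (10).

Finally, centers $x$ that belong to different orbits are more than $\varepsilon$ apart. There are thus fewer than $P_1$ such orbits. $\square$

We call the orbits in Lemma 4.3 *relaxation cycles*.

## 5. Analysis of the Lur'e System at High Gain

Recall that $N(1)=0$, that $N$ has no other root on the unit circle, and that $D$ is stable. By Proposition 2.2, the regularity assumption in the next two results holds for every such $N$ and almost every $D$.

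**Theorem 5.1.** *Let $G$ be regular with relative degree one. Then $G$ has finitely many relay cycles, and the following statements hold:*

*i) Assume that the step response of $G$ is not eventually positive. Then, for all sufficiently large $\alpha$, almost every trajectory of (1) converges to a saturated cycle. In particular, (1) is almost globally periodic.*

*ii) Assume that the step response of $G$ is eventually positive, and let $\lambda\in(0,1)$ be the dominant pole. Then there exists a compact set $Z\subset[\lambda,1]$ of Hausdorff dimension zero with the following property. For every compact $\Theta\subset[\lambda,1]\setminus Z$ there exists $\nu_0$ such that (1) is almost globally periodic for all*

$$\alpha=a\lambda^{-\nu},\qquad a\in\Theta,\quad \nu\in\mathbb Z,\quad\nu\ge\nu_0.$$

*For these gains, almost every trajectory converges to a saturated cycle or a relaxation cycle, and the number of these cycles is uniformly bounded. Moreover, the gains in $(0,R)$ for which (1) is not almost globally periodic form a set of outer measure $o(R)$ as $R\to\infty$.*

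**Proof.** By Lemma 3.3, there are finitely many relay cycles, and every trajectory with finitely many linear steps converges to a saturated cycle. It remains to consider trajectories with infinitely many linear steps, which have infinitely many gaps by Lemma 3.1.

In case *i*), Lemma 3.3 *iii*) shows that, for large $\alpha$, every gap satisfies $\alpha\rho^\ell\ge\alpha^{\kappa/2}$. By Lemma 3.4 with $P=1$, these trajectories start in a null set.

In case *ii*), take $Z$ from Lemma 4.2 and $P$ from Lemma 4.3. A trajectory with $P$ consecutive long gaps converges to a relaxation cycle. Every other trajectory has, among each $P$ consecutive gaps, one with $\alpha\lambda^\ell>\alpha^{1/2}$. By Lemma 3.4, these trajectories start in a null set.

Finally, let $\varepsilon>0$. Since $Z$ has measure zero, $\Theta$ can be chosen so that $[\lambda,1]\setminus\Theta$ has measure less than $\varepsilon$. The gains in $(0,R)$ that are not covered then have measure at most

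$$\lambda^{-\nu_0}+\frac{\varepsilon R}{\lambda(1-\lambda)}.$$

Dividing by $R$, letting $R\to\infty$, and then letting $\varepsilon\to0$ completes the proof. $\square$

In the absence of positive real poles, volume growth can replace Lemma 3.4, and the relative degree can be arbitrary.

**Theorem 5.2.** *Let $G$ be regular, and assume that $G$ has no positive real pole and that $N(0)\ne0$. Then $G$ has finitely many relay cycles, and, for all sufficiently large $\alpha$, almost every trajectory of (1) converges to a saturated cycle.*

**Proof.** As in the proof of Lemma 3.3, each pole is a root of a polynomial with nonnegative coefficients that sum to 1. The product $Q$ of these polynomials satisfies $Q(A)=0$. Averaging $\sigma y_k\ge1$ over a run of $J\triangleq\deg Q+1$ steps and using (2) would give $1\le0$. Hence there are no runs of $J$ steps.

By Lemma 3.2, every trajectory with a stretch of $L_J$ steps converges to a saturated cycle. In particular, all relay cycles have period at most $L_J$. Every other trajectory, after $z_k$ enters $\mathcal K$, has a linear step among each $L_J$ consecutive steps.

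Since $N(0)\ne0$, we have $|\det(A+\alpha BC)|\ge c\alpha$ for large $\alpha$. Also, $\det A\ne0$. Over $pL_J$ steps, the remaining trajectories that start in $\alpha\mathcal K$ are therefore governed by at most $3^{pL_J}$ affine maps, each with determinant of modulus at least $(c\alpha)^p$. Since the trajectories stay in $\alpha\mathcal K$, their initial states have measure at most

$$\operatorname{vol}(\alpha\mathcal K)\left(\frac{3^{L_J}}{c\alpha}\right)^p.$$

For large $\alpha$, this tends to 0 as $p\to\infty$. Taking preimages as in Lemma 3.4 completes the proof. $\square$

## 6. Example

Let

$$G(\mathbf z)=\frac{\mathbf z-1}{(\mathbf z-\lambda)(\mathbf z-\mu)},\qquad0<\mu<\lambda<1.\tag{12}$$

The step response is $h_j=(\lambda^j-\mu^j)/(\lambda-\mu)\ge\lambda^{j-1}$ for $j\ge1$, so $G$ is of relaxation type. These denominators form an open set, and thus Theorem 5.1 *ii*) applies to almost all of them. The following result shows that its conclusion does not extend to all large gains. The proof adapts Poincaré's rotation number argument.

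**Proposition 6.1.** *For every plant (12), there exist arbitrarily large $\alpha$ for which no trajectory starting in some nonempty open set converges to a periodic orbit.*

**Proof.** The output satisfies

$$y_{k+1}=(\lambda+\mu)y_k-\lambda\mu y_{k-1}+\alpha(u_k-u_{k-1}),$$

and two consecutive outputs serve as coordinates for the state. For $(\tau,\beta)\in\Sigma\triangleq\mathbb R\times[-\varepsilon,\varepsilon]$, define $f_k\triangleq\lambda^{k-\tau}+\beta\mu^{k-\tau}$. Let $\bar\lambda\triangleq(1+\lambda)/2$. Fix $\varepsilon>0$ so small that, for $k\ge\tau-3$,

$$\tfrac12\lambda^{k-\tau}\le f_k\le2\lambda^{k-\tau},\qquad f_{k+1}\le\bar\lambda f_k,\qquad \partial f_k/\partial\tau\ge c\lambda^{k-\tau},$$

and such that $f_k>1$ for $\tau-3\le k\le\tau-\frac12$.

Associate with $(\tau,\beta)$ the solution that equals $f_k$ at the two integers in $[\tau-3,\tau-1)$. It equals $f_k$ up to and including its first linear step $k_0=\tau+O(1)$, and it depends continuously on $(\tau,\beta,\alpha)$. For $k>k_0$,

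$$y_k=f_k-\alpha\sum_{i=k_0}^{k-1}h_{k-i}(u_{i-1}-u_i).$$

In particular, $u_{k_0+1}\le\bar\lambda u_{k_0}\le\bar\lambda$. Hence $y_k\le-c\alpha\lambda^{k-\tau}$ for $k\ge k_0+2$, as long as the preceding inputs are nonincreasing. Therefore, $u_k=-1$ for all $k\ge k_0+2$ such that $c\alpha\lambda^{k-\tau}\ge1$.

During this run, $-y_k=\lambda^{k-\tau'}+\beta'\mu^{k-\tau'}$, where

$$\lambda^{-\tau'}=\alpha U(\lambda)-\lambda^{-\tau},\qquad \beta'=-\big(\alpha U(\mu)+\beta\mu^{-\tau}\big)\mu^{\tau'},\tag{13}$$

$$U(s)\triangleq\frac1{\lambda-\mu}\sum_{i=k_0}^{k_0+2}(u_{i-1}-u_i)s^{-i}.$$

For $s\in\{\lambda,\mu\}$, we have $cs^{-\tau}\le U(s)\le Ks^{-\tau}$. Hence

$$\tau'-\tau=\frac{\ln\alpha}{\ln(1/\lambda)}+O(1),\qquad\alpha\mu^{\tau'-\tau}=o(1),\qquad\beta'=o(1).\tag{14}$$

The run thus lasts until $\tau'-O(1)$. Since $\beta'=o(1)$, the formula for $-y_k$ shows that it continues for all $k\le\tau'-\frac12$. Consequently, $-y$ continues as the solution associated with $(\tau',\beta')$. For large $\alpha$, (13) defines a map $\Psi_\alpha\colon\Sigma\to\Sigma$ that is continuous in $(\tau,\beta,\alpha)$ and commutes with $\tau\mapsto\tau+1$.

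Consider a Lipschitz curve $\beta=\beta(\tau)$ with slope at most a small fixed $\vartheta>0$ in modulus. Along it, $df_k/d\tau\ge c\lambda^{k-\tau}$. On each interval where $k_0$ is constant, $u_{k_0}$ therefore increases at a rate of at least $c$, and $u_{k_0+1}$ is nondecreasing. Let $R\ge c$ be the sum of these two rates.

The coefficient of $u_i$ in $U(s)$ is a fixed positive multiple of $s^{-i}$ for $i=k_0,k_0+1$. Hence $dU(s)/d\tau$ lies between $cRs^{-\tau}$ and $KRs^{-\tau}$. By (13) and (14), almost everywhere,

$$cR\le d\tau'/d\tau\le KR,\qquad|d\beta'/d\tau|=o(1)R.$$

The image is thus a curve of the same kind, traversed in the same direction.

Any two points of $\Sigma$ whose $\tau$-coordinates differ by at least $2\varepsilon/\vartheta$ lie on such a curve. Their order is therefore preserved by all iterates of $\Psi_\alpha$. Let $\tau_p$ denote the first coordinate of the $p$th iterate. Comparison with integer translates shows that $\tau_p-\tau_0$ varies over $\Sigma$ by at most a constant $K$, independent of $p$ and $\alpha$. Its maximum is subadditive in $p$, and its minimum is superadditive. Hence there exists $\varpi(\alpha)$ such that, on all of $\Sigma$,

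$$|\tau_p-\tau_0-p\varpi(\alpha)|\le K.$$

It follows that $\varpi$ is a uniform limit of continuous functions of $\alpha$. By (14), $\varpi(\alpha)\to\infty$. It is therefore irrational for arbitrarily large $\alpha$.

For such a gain, each of the solutions above crosses every level $b\in(0,1)$ once per iterate, and thus with irrational frequency $1/\varpi(\alpha)$. If the solution converged to a periodic orbit, then the crossings of a level not attained by that orbit would be eventually periodic, which is a contradiction. Finally, the pairs $(f_0,f_1)$ with $2<\tau<3$ and $|\beta|<\varepsilon$ form an open set. $\square$

## 7. Conclusions and Future Work

For almost every stable plant of relative degree one with a zero at 1, high-gain self-excitation consists of convergence to finitely many stable limit cycles from almost every initial state. This holds for all large gains unless the step response is eventually positive. In that case it holds for a set of gains of density one, and aperiodic motion can occur at arbitrarily large gains.

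The gain thresholds were obtained by compactness and are not explicit. Plants of higher relative degree with a positive real pole or a zero at the origin remain to be treated, as do smooth sigmoidal nonlinearities.

## Appendix

**Lemma A.1.** *Let $\mathcal F$ be a family of holomorphic functions on $|s|<R$ that is compact under locally uniform convergence and does not contain the zero function. Let $I\subset(-R,R)$ be a compact interval. Then there exists an integer $M$ such that, for all $F\in\mathcal F$ and $\varepsilon\in(0,1)$, the set $\{s\in I:|F(s)|\le\varepsilon\}$ is covered by $M$ intervals of length $M\varepsilon^{1/M}$.*

**Proof.** Given $F_0\in\mathcal F$, choose a circle in the disk that surrounds $I$ and on which $F_0$ does not vanish. All $F$ near $F_0$ are uniformly bounded below in modulus on this circle. By Rouché's theorem, they have the same number $p$ of zeros $s_1,\dots,s_p$ inside it. The minimum modulus principle, applied to $F/\prod_i(s-s_i)$, gives $|F(s)|\ge c\prod_i|s-s_i|$ on $I$.

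If $p\ge1$, the set in question lies within $(\varepsilon/c)^{1/p}$ of the zeros. If $p=0$, it is empty for $\varepsilon<c$. A finite cover of $\mathcal F$ completes the proof. $\square$

The next lemma is a form of the covering argument used for piecewise contractions in [11–13]. Let $\Omega$ be the space of sequences $(\omega_k)_{k<0}$ over a finite alphabet, with the product topology.

**Lemma A.2.** *Let $I$ be a compact interval, let $X_s\subset\Omega$ for $s\in I$, let $\Omega_0\subset\Omega$, and let $F\colon I\times\Omega_0\to\mathbb C$. Assume the following:*

*a) The set $\{(s,\omega):\omega\in X_s\}$ is closed, and each $X_s$ is invariant under deletion of the last symbol.*

*b) For all but countably many $s$, in every stationary ergodic process $(\omega_k)_{k\in\mathbb Z}$ whose past lies in $X_s$ almost surely, the past determines $\omega_0$ almost surely.*

*c) There exist $M$ and $\gamma\in(0,1)$ such that $|F(s,\omega)-F(s,\omega')|\le M\gamma^k$ whenever $\omega$ and $\omega'$ share their last $k$ symbols. Furthermore, for all $\omega\in\Omega_0$ and $\varepsilon\in(0,1)$, the set $\{s:|F(s,\omega)|\le\varepsilon\}$ is covered by $M$ intervals of length $M\varepsilon^{1/M}$.*

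*Then $E\triangleq\{s:F(s,\omega)=0\text{ for some }\omega\in X_s\cap\Omega_0\}$ has Hausdorff dimension zero.*

**Proof.** Let $\beta>0$, and let $s_0$ satisfy the condition in *b*). A stationary process whose past determines its present has entropy zero. By the variational principle [14], the exponential growth rate of the number of words in a nonempty closed shift-invariant set is the supremum of the entropies of its ergodic measures. Hence, for some $L$, at most $e^{\beta L}$ words of length $L$ occur in $X_{s_0}$.

By *a*), no other words of length $L$ occur in $X_s$ for $s$ in some neighborhood $U$ of $s_0$. Thus at most $e^{\beta Lk}$ words of length $Lk$ occur in $\bigcup_{s\in U}X_s$. For each of these words that ends some element of $\Omega_0$, choose one such element as a representative.

If $s\in E\cap U$, then $|F(s,\omega)|\le M\gamma^{Lk}$ for some representative $\omega$. For large $k$, the set $E\cap U$ is therefore covered by at most $Me^{\beta Lk}$ intervals of length $K\gamma^{Lk/M}$. Its dimension is thus at most $\beta M/\ln(1/\gamma)$.

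Countably many such neighborhoods cover all but countably many points of $I$, so the same bound holds for $E$. Letting $\beta\to0$ completes the proof. $\square$

## References

[1] A. Jenkins, Self-oscillation, *Physics Reports* 525 (2013) 167–222.

[2] J. A. Paredes, S. A. U. Islam, O. Kouba, D. S. Bernstein, Self-excited dynamics of discrete-time Lur'e systems, arXiv:2109.12732.

[3] J. Paredes, O. Kouba, D. S. Bernstein, Self-excited dynamics of discrete-time Lur'e models with affinely constrained, piecewise-$C^1$ feedback nonlinearities, arXiv:2307.03851.

[4] J. Paredes, D. S. Bernstein, Identification of self-excited systems using discrete-time, time-delayed Lur'e models, arXiv:2004.14488.

[5] Ya. Z. Tsypkin, *Relay Control Systems*, Cambridge University Press, 1984.

[6] K. Tong, C. Grussler, M. S. Chong, Unimodal self-oscillations and their sign-symmetry for discrete-time relay feedback systems with dead zone, arXiv:2603.15393.

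[7] K. Tong, C. Grussler, M. S. Chong, Periodic fixed-points and their algebraic characteristics in discrete-time Lur'e feedback systems, arXiv:2609.14336.

[8] E. Catsigeras, R. Budelli, Topological dynamics of generic piecewise continuous contractive maps in $n$ dimensions, arXiv:1003.2674.

[9] S. Jain, C. Liverani, Piecewise contractions, arXiv:2404.02371.

[10] H. Bruin, J. H. B. Deane, Piecewise contractions are asymptotically periodic, *Proc. Amer. Math. Soc.* 137 (2009) 1389–1395.

[11] A. Nogueira, B. Pires, R. A. Rosales, Topological dynamics of piecewise $\lambda$-affine maps, arXiv:1605.03470.

[12] J. P. Gaivão, Hausdorff dimension of the exceptional set of interval piecewise affine contractions, arXiv:2211.14140.

[13] J. P. Gaivão, B. Pires, Multi-dimensional piecewise contractions are asymptotically periodic, arXiv:2405.08444.

[14] P. Walters, *An Introduction to Ergodic Theory*, Springer, 1982.
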